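# A Short Convergence Proof for Convexified Multi-phase Mumford-Shah Segmentation under a Coarea Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown, Chan and Bresson [5] approach multi-phase piecewise constant Mumford-Shah segmentation, with known region descriptors, through a sequence of convex problems. Their main theorem recovers a global solution by thresholding the convex minimizers, provided that these satisfy a generalized coarea formula, the multipliers are bounded, and the penalty parameters tend to infinity. We give a short proof, based on one nested family of compact sets whose intersection is the solution set. It shows that the $L^1$ distance from the thresholded functions to the solution set tends to zero, uniformly in the threshold. Hence they converge to global solutions along subsequences, and along the whole sequence if the solution is unique. An example shows that the whole sequence can otherwise fail to converge. The proof also permits multipliers whose $L^2$ norms grow more slowly than the square root of the penalty parameter.

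## 1 Introduction

To segment an image is to divide its domain into regions on which the image is nearly homogeneous. The piecewise constant Mumford-Shah model [13] selects the regions by balancing a data term against the size of their boundaries. The resulting problem is not convex, so descent methods may stop at a local minimum.

For *two* phases with known data terms, Chan, Esedoḡlu and Nikolova [7] obtained a global minimizer by thresholding the solution of a convex problem. For *several* phases, convex relaxations were proposed by Zach et al. [16] and by Chambolle, Cremers and Pock [6], among others. These need not be exact, and Lellmann, Lenzen and Schnörr [11] bounded the loss caused by rounding. A recent treatment of relaxation by lifting is [4].

Brown, Chan and Bresson [5] combined the labeling functions of Lie et al. [12] with an augmented Lagrangian, and convexified each subproblem by a variant of the lifting of Pock et al. [14]. Their Theorem 1 concerns bounded multipliers and penalty parameters increasing to infinity. It states that if each convex minimizer satisfies a coarea formula, then thresholding at any level $t\in(0,1)$ produces functions converging to a global solution. Their argument addresses convergence along a subsequence. We show in Section 4 that this qualification is necessary: read as a claim about the whole sequence, the statement is false.

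Our aim is a simpler proof of this theorem, for every threshold and with no additional hypothesis. The proof in [5], modeled on [3, Prop. 2.1], passes to the limit in each term of the augmented Lagrangian. We instead introduce compact sets $S_\varepsilon$ of approximate solutions, which depend only on the segmentation problem and shrink to its solution set. One inequality places almost every threshold of a convex minimizer in such a set, and the remaining thresholds follow because the set is closed. Beyond elementary measure theory and topology, we use only the lower semicontinuity and compactness properties of total variation. The individual devices are classical, and the simplification lies in letting one compactness statement do the work of several limit arguments.

Section 2 recalls the problem and its relaxation, and Section 3 contains the proof. Section 4 gives two examples that mark the limits of the theorem. In Section 5 we compare the proof with earlier arguments and credit its ingredients, and Section 6 concludes.

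## 2 Segmentation problem and convex relaxation

Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open, let $k\ge1$, and let $g_0,\dots,g_k\in L^1(\Omega)$ be given region descriptors. The segmentation problem is

$$\inf_{\Omega_0,\dots,\Omega_k}\ \sum_{i=0}^k\left(|\partial\Omega_i|+\int_{\Omega_i}g_i\,dx\right),\tag{1}$$

taken over measurable partitions of $\Omega$, where $|\partial\Omega_i|=\int_\Omega|\nabla 1_{\Omega_i}|$. For an image $I$ and intensities $c_i$, the choice $g_i=(c_i-I)^2$ gives the Mumford-Shah model up to constant factors.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. We need two standard facts about the total variation $\int_\Omega|\nabla v|$; see [1, Section 3.1, in particular Theorem 3.23].

* **(TV1)** Total variation is lower semicontinuous on $L^1(\Omega)$.
* **(TV2)** A sequence that is bounded both in $L^\infty(\Omega)$ and in total variation has a subsequence converging almost everywhere (a.e.).

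### 2.1 Labeling functions

Let $U$ be the set of measurable functions $u\colon\Omega\to[0,k]$, with the $L^1$ distance. Following [12, 5], put

$$K(\gamma)=\prod_{i=0}^k(\gamma-i),\qquad \psi_i(\gamma)=\prod_{l\ne i}\frac{\gamma-l}{i-l},\qquad F(u)=\sum_{i=0}^k\left(\int_\Omega|\nabla\psi_i(u)|+\int_\Omega\psi_i(u)g_i\,dx\right).$$

If $K(u)=0$ a.e., then $\psi_i(u)$ is the characteristic function of $\Omega_i=\{u=i\}$. Thus (1) is the same problem as

$$F^*=\inf\{F(u)\colon u\in U,\ K(u)=0\}.\tag{2}$$

We denote its set of minimizers by $M$.

The $\psi_i$ are bounded on $[0,k]$, so the data part of $F$ is bounded in absolute value by a constant $C$. Lagrange interpolation gives $u=\sum_i i\,\psi_i(u)$, and therefore

$$0\le\int_\Omega|\nabla u|\le k\,(F(u)+C)\qquad\text{for all }u\in U.\tag{3}$$

In particular $-C\le F^*\le F(0)<\infty$, and it makes no difference whether (2) is posed on $U$ or on $BV(\Omega;[0,k])$.

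### 2.2 The lifted augmented Lagrangian

Given multipliers $\lambda_j\in L^2(\Omega)$ and penalty parameters $r_j>0$, the augmented Lagrangian is

$$L_j(u)=F(u)+\langle\lambda_j,K(u)\rangle+\frac{r_j}{2}\|K(u)\|^2.$$

Let $R$ be the set of measurable $\phi\colon\Omega\times[0,k]\to[0,1]$ such that each $\phi(x,\cdot)$ is non-increasing, with $\phi(x,0)=1$ and $\phi(x,k)=0$. For $\phi\in R$, the derivative $\nu_x=-\partial_\gamma\phi(x,\cdot)$, including any jumps at the endpoints, is a probability measure on $[0,k]$. The convex functional of [5] is $E_j\colon R\to(-\infty,\infty]$,

$$E_j(\phi)=\sum_{i=0}^k\int_\Omega\left|\nabla\int\psi_i\,d\nu_x\right|+\int_\Omega\int w_j(x,\gamma)\,d\nu_x(\gamma)\,dx,$$

where

$$w_j(x,\gamma)=\sum_{i=0}^k\psi_i(\gamma)g_i(x)+\lambda_j(x)K(\gamma)+\frac{r_j}{2}K(\gamma)^2.$$

If $\chi\in R$ is binary, then $\chi(x,\cdot)$ has a single unit jump, at the point $u(x)=\int_0^k\chi(x,\gamma)\,d\gamma$. Hence $\nu_x=\delta_{u(x)}$, and substitution gives

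$$E_j(\chi)=L_j(u).\tag{4}$$

Every $u\in U$ arises in this way: take $\chi(x,0)=1$ and $\chi(x,\gamma)=1_{\{\gamma<u(x)\}}$ for $\gamma>0$.

## 3 Convergence to global solutions

The proof has two parts. We first construct compact sets that shrink to $M$, and then show that they contain the thresholded functions.

### 3.1 A nested family of compact sets

For $\varepsilon>0$, define

$$S_\varepsilon=\left\{u\in U\colon\ F(u)+\varepsilon^{-1}\|K(u)\|^2\le F^*+\varepsilon\right\}.$$

These sets are nonempty by the definition of $F^*$, and they shrink as $\varepsilon$ decreases. A function belongs to all of them exactly when $K(u)=0$ and $F(u)\le F^*$, so their intersection is $M$.

*Each $S_\varepsilon$ is compact.* Indeed, by (3) and (TV2), any sequence in $S_\varepsilon$ has a subsequence $u_n$ converging a.e. to some $u\in U$. By dominated convergence, $u_n$, $\psi_i(u_n)$, $\psi_i(u_n)g_i$ and $K(u_n)^2$ converge in $L^1$ to the corresponding functions of $u$. Then (TV1) gives $u\in S_\varepsilon$.

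It follows that $M$ is nonempty and compact. Moreover, for each $\delta>0$ the nested compact sets $\{u\in S_\varepsilon\colon\operatorname{dist}(u,M)\ge\delta\}$ have empty intersection, so they are empty for small $\varepsilon$. In other words,

$$\sup_{u\in S_\varepsilon}\operatorname{dist}(u,M)\to0\qquad\text{as }\varepsilon\to0.\tag{5}$$

### 3.2 Thresholding

Fix $j$ and put $\varepsilon_j=(4+\|\lambda_j\|^2)/r_j$. Since $\varepsilon_j^{-1}\le r_j/4$ and $|\langle\lambda_j,K(u)\rangle|\le\|\lambda_j\|^2/r_j+\frac{r_j}{4}\|K(u)\|^2$, we have

$$F(u)+\varepsilon_j^{-1}\|K(u)\|^2\le L_j(u)+\varepsilon_j\qquad\text{for all }u\in U.\tag{6}$$

Suppose that $\phi_j^*$ minimizes $E_j$ over $R$ and satisfies the *generalized coarea formula*

$$E_j(\phi_j^*)=\int_0^1E_j(1_{\{\phi_j^*>t\}})\,dt.\tag{7}$$

For $t\in(0,1)$, the binary function $1_{\{\phi_j^*>t\}}$ lies in $R$, and its labeling function is

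$$u_j^t(x)=\int_0^k1_{\{\phi_j^*>t\}}(x,\gamma)\,d\gamma.\tag{8}$$

By (4) and minimality, $E_j(\phi_j^*)\le L_j(u)$ for all $u\in U$. As $L_j(u)=F(u)$ when $K(u)=0$, this gives $E_j(\phi_j^*)\le F^*$. It also shows that the function $t\mapsto L_j(u_j^t)$ is nowhere below the finite number $E_j(\phi_j^*)$, which by (4) and (7) is its average. Therefore

$$L_j(u_j^t)=E_j(\phi_j^*)\le F^*\qquad\text{for almost every }t,$$

and (6) gives $u_j^t\in S_{\varepsilon_j}$ for these $t$.

An arbitrary $t\in(0,1)$ is the limit of such levels $s\downarrow t$, and

$$\|u_j^t-u_j^s\|_{L^1(\Omega)}=\left|\{(x,\gamma)\colon t<\phi_j^*(x,\gamma)\le s\}\right|\to0,$$

because these sets have finite measure and decrease to the empty set. Since $S_{\varepsilon_j}$ is closed,

$$u_j^t\in S_{\varepsilon_j}\qquad\text{for every }t\in(0,1).\tag{9}$$

Putting the two parts together gives the theorem.

**Theorem 1.** *In the setting of Section 2, suppose that $r_j\to\infty$ and that $\{\lambda_j\}$ is bounded in $L^2(\Omega)$, or more generally that $\|\lambda_j\|^2/r_j\to0$. For each $j$, let $\phi_j^*$ be a minimizer of $E_j$ over $R$ that satisfies (7), and define $u_j^t$ by (8). Then the set $M$ of global solutions of (2) is nonempty, and*

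$$\sup_{0<t<1}\ \operatorname{dist}_{L^1}(u_j^t,M)\to0\qquad\text{as }j\to\infty.\tag{10}$$

*In particular, the following hold for every $t\in(0,1)$.*

*(a) Every subsequence of $\{u_j^t\}$ has a further subsequence converging in $L^1$ and a.e. Each such limit $u^*$ lies in $BV(\Omega;[0,k])$ and is a global solution of (2), so the sets $\Omega_i=\{u^*=i\}$ form a global solution of (1).*

*(b) If (2) has only one solution, then the whole sequence $\{u_j^t\}$ converges to it in $L^1$.*

*Proof.* The hypotheses give $\varepsilon_j\to0$, so (10) follows from (5) and (9). Now choose $v_j\in M$ with $\|u_j^t-v_j\|_{L^1}\to0$. Part (a) follows from the compactness of $M$ together with (3). In part (b), the sequence $v_j$ is constant. □

## 4 Examples

The two examples below are not needed for the proof. They show that the conclusion of Theorem 1 cannot be strengthened to convergence of the whole sequence, and that $\|\lambda_j\|^2/r_j$ cannot merely be assumed bounded.

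In both, $k=2$ and the $g_i$ and $\lambda_j$ are constant in $x$, so $w_j$ depends on $\gamma$ alone. Then $E_j\ge|\Omega|\min_{[0,2]}w_j$, with equality for the binary function that jumps at a fixed minimum point of $w_j$. A binary function equals its own thresholds, so minimizers satisfying (7) exist.

Conversely, for any minimizer $\phi_j^*$, almost every $\nu_x$ must be concentrated on the minimum points of $w_j$. If these points lie in $[\alpha,\beta]$, then $\phi_j^*(x,\gamma)$ equals $1$ for $\gamma<\alpha$ and $0$ for $\gamma>\beta$. Hence $\alpha\le u_j^t\le\beta$ a.e., for every $t\in(0,1)$.

**Subsequences are necessary.** Take $(g_0,g_1,g_2)=(0,1,0)$, $\lambda_j=2(-1)^j$ and $r_j=j$, which meet the assumptions of [5, Theorem 1]. Here $\psi_1(\gamma)=\gamma(2-\gamma)$ and $K(\gamma)=(1-\gamma)\psi_1(\gamma)$. For even $j$,

$$w_j(\gamma)=\psi_1(\gamma)\left(3-2\gamma+\frac{r_j}{2}(1-\gamma)^2\psi_1(\gamma)\right).$$

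This is nonnegative on $[0,3/2]$ and negative just to the left of $2$, so $u_j^t\ge3/2$. For odd $j$, the reflection $\gamma\mapsto2-\gamma$ gives $u_j^t\le1/2$. Thus $\|u_{j+1}^t-u_j^t\|_{L^1}\ge|\Omega|$ for all $j$, and no choice of minimizers or threshold makes the sequence converge.

**The growth condition is sharp.** Fix $a>0$ and take $g_i=a^2i/8$, $r_j=j$ and $\lambda_j=a\sqrt{r_j}$. The ratio $\|\lambda_j\|^2/r_j=a^2|\Omega|$ is then a positive constant, as small as we please. The only solution of (2) is $u\equiv0$, while

$$w_j(\gamma)=\frac{a^2\gamma}{8}+\frac12\left(\sqrt{r_j}\,K(\gamma)+a\right)^2-\frac{a^2}{2}.$$

On $[0,1]$ we have $K\ge0$, and hence $w_j\ge0$. For large $j$, the polynomial $K$ takes the value $-a/\sqrt{r_j}$ at a point of $(1,2)$, and there $w_j\le-a^2/4$. So $u_j^t\ge1$ for all large $j$, and no subsequence approaches the solution.

## 5 Discussion

### 5.1 Earlier convergence arguments

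The argument in [5, Section 3.2] first derives a variation bound by testing the subproblems with a constant function. It then extracts convergent subsequences of the labeling functions, of their total variations and of the multipliers. Finally it passes to the limit term by term and obtains feasibility by contradiction.

Two points must be added to complete that argument. First, the multipliers are taken to converge a.e., which boundedness does not provide, even along a subsequence: consider $\lambda_j(x)=\sin(jx_1)$. Weak compactness in $L^2$ repairs this step. Second, the optimality of the thresholds for the subproblems is taken from the two-phase theory without proof. Covering every $t$, rather than almost every $t$, requires a further limit argument.

The closest later arguments known to us belong to the general theory of augmented Lagrangians, in particular Kanzow, Steck and Wachsmuth [10, Theorem 4.2] and De Marchi and Mehlitz [9]. These already avoid a limit of the multipliers by completing the square. They start from a given limit point and treat its feasibility and its optimality in turn. To reach Theorem 1 along that route, one must still produce the limit point and prove the thresholding statement.

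### 5.2 Comparison with the present proof

Both routes have four separate tasks: finding a limit point, proving it feasible, proving it optimal, and treating the exceptional thresholds. In Section 3, all four are settled by the compactness of $S_\varepsilon$. That property concerns a single functional with no multiplier in it, and its proof is the only place where (TV1) and (TV2) are used. We take no limit of the $L_j$ or the $\lambda_j$, and we never need to show that an exceptional threshold minimizes $L_j$. The uniformity in $t$ and the weaker condition on the multipliers require no extra step.

The ingredients come from earlier work. The constructions of Section 2, including the use of $u=\sum_i i\,\psi_i(u)$ in (3) and the identity (4), are those of [5], building on [12, 14]. Absorbing the multiplier into the penalty, as in (6), is a standard device of augmented Lagrangian theory; see Rockafellar [15]. Averaging over thresholds is the idea of [7], and approaching an exceptional level from above is familiar in the two-phase case; see, for example, Berkels [2]. The nested-set principle behind (5) underlies the convergence of minimizers for increasing families of coercive lower semicontinuous functionals; see [8].

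## 6 Conclusion

We have reduced the convergence theorem of Brown, Chan and Bresson to the compactness of the sets $S_\varepsilon$ and the inclusion $u_j^t\in S_{\varepsilon_j}$. If the convex minimizers satisfy the generalized coarea formula, $r_j\to\infty$ and $\|\lambda_j\|^2/r_j\to0$, then all their thresholds approach the set of optimal segmentations uniformly. As in [5], the coarea formula is a hypothesis, and we do not address which data satisfy it.
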